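\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{proposition}{\normalfont\scshape Proposition}[section]
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\overset{d}{\rightarrow}}
\newcommand{\topr}{\overset{p}{\rightarrow}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1:}}
\newcommand{\refe}[1]{\smallskip\noindent\textsc{#1}}
\begin{document}

\begin{center}
{\LARGE\textsc{diurnal adjustment and the asymptotics of the
autoregressive conditional duration model}}

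\bigskip Claude. Autonomous unpublished manuscript

\bigskip Abstract
\end{center}

Autoregressive conditional duration (ACD) models are commonly fitted to
durations that have been divided by a least squares estimate of their
time-of-day pattern. We show that a finite mean does not justify this practice.
The setting is the strictly stationary ACD(1,1) model with i.i.d.\
finite-variance innovations and a correctly specified pattern in rescaled
calendar time. If an explicit bias vector is non-zero, or if $\alpha$ is small,
the estimator of $(\alpha,\beta)$ has its usual Gaussian limit if and only if
the tail index $\kappa$ of the durations exceeds $4/3$. Its rate over a span
$T$ falls to $T^{2-2/\kappa}$ for $1<\kappa<4/3$ and to $(\log T)^2$ for
$\kappa=1$, and it is inconsistent for $\kappa<1$. In integrated models with
small $\alpha$, the $t$-test rejects the true hypothesis $\alpha+\beta=1$ with
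probability tending to one. We then give a nonparametric adjustment that is
asymptotically equivalent to knowing the pattern. It works for every $\kappa$
and every log-pattern of bounded $p$-variation, $p<2$. It restores Gaussian
inference when the pattern is non-random and, if $\kappa<1$, Lipschitz.

\section{Introduction}

\textsc{Trading intensity varies over the day}, and the ACD model of Engle and
Russell (1998, ER henceforth) therefore has two components. Let
$0=t_0<t_1<\dots<t_{n(T)}\le T$ be the event times in $[0,T]$. The durations
$x_i=t_i-t_{i-1}$ satisfy
\begin{align}
x_i&=\phi(u_i)\,y_i,\qquad u_i=t_{i-1}/T,\label{m1}\\
y_i&=\psi_i\eps_i,\qquad \psi_i=\omega_0+\alpha_0y_{i-1}+\beta_0\psi_{i-1},
\label{m2}
\end{align}
with positive i.i.d.\ innovations $\eps_i$ of mean one. The diurnal pattern
$\phi:[0,1]\to(0,\infty)$ is unknown, and we put $\phi(u)=\phi(1)$ for $u>1$.
It is written in rescaled time, so that $T\to\infty$ describes a fixed number
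of trading days containing many events. A standard way to estimate
$\vartheta_0=(\alpha_0,\beta_0)'$ has two steps; see Hautsch (2012). First
$x_i$ is regressed on splines or interval dummies in $u_i$. Then the exponential
quasi maximum likelihood estimator (QMLE) is computed from the adjusted
durations $x_i/\tilde\phi(u_i)$, where $\tilde\phi$ is the fitted curve.

Cavaliere, Mikosch, Rahbek and Vilandt (2023, CMRV henceforth) pointed out that
GARCH theory does not cover the QMLE, because $n(T)$ is random. They proved
asymptotic normality at rate $\sqrt T$ when durations have finite mean, that
is, when their tail index $\kappa$ exceeds one. Cavaliere et al.\ (2024, 2025a)
found slower rates and mixed normal limits for $\kappa<1$. Cavaliere et al.\
(2025b) included the integrated case $\kappa=1$ and developed tests of whether
the mean is finite. In this theory heavy tails change the rate in $T$, but
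they leave the QMLE consistent and studentized statistics asymptotically
normal. The theory is for constant $\phi$, and so does not include the first
step.

We show that the first step changes these conclusions, even when the regression
is correctly specified and has a fixed number of terms. For $\kappa<1$ it
destroys consistency. For $1\le\kappa<2$ it adds to the estimator a positive
random multiple of an explicit vector $d$, which we prove to be non-zero when
$\alpha_0$ is small. Provided $d\ne0$, Theorem~\ref{thmA} gives the following
classification.
\begin{center}
\begin{tabular}{llll}
\hline
Tail index & Mean & Estimation error & Limit\\ \hline
$\kappa>4/3$ & finite & $T^{-1/2}$ & Gaussian, as with known $\phi$\\
$\kappa=4/3$ & finite & $T^{-1/2}$ & Gaussian plus a one-sided term\\
$1<\kappa<4/3$ & finite & $T^{-(2-2/\kappa)}$ & one-sided, along $d$\\
$\kappa=1$ & infinite & $(\log T)^{-2}$ & one-sided, along $d$\\
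$\kappa<1$ & infinite & does not vanish & inconsistent\\ \hline
\end{tabular}
\end{center}
In integrated models with small $\alpha_0$ the error is towards
$\alpha+\beta>1$. The adjustment thus distorts the very statistic that is used
to decide whether durations have a finite mean.

The failure can be avoided. Theorem~\ref{thmB} shows that a penalized step
function fit to $\log x_i$ leads to an estimator asymptotically equivalent to
the QMLE computed from the unobserved $y_i$. This holds for every $\kappa>0$.
No parametric form is needed for $\phi$: its logarithm has to be bounded and of
bounded $p$-variation for some $p<2$, and it may depend on the innovations. For
such endogenous patterns the condition $p<2$ is sharp
(Proposition~\ref{prop}).

Both theorems rest on one lemma. The design points $u_i$ are sums of the
responses, and for $\kappa<1$ they do not even become dense in $[0,1]$. They
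are, however, increasing, so the sequence $\phi(u_i)$ varies no more than the
function $\phi$. We therefore expand the QMLE simultaneously over all small
adjustment errors of bounded $p$-variation, and the endogeneity of the design
drops out.

The closest results on two-step estimation are for GARCH models with a smooth
scale function, where design and sample size are deterministic; see Hafner and
Linton (2010) and Jiang, Li and Zhu (2021). The latter assume a twice
differentiable scale and, in our notation, a tail index above two.
Rodr\'iguez-Poo, Veredas and Espasa (2008) estimate the diurnal pattern of
durations semiparametrically. Striaukas and Roth (2026) allow an infinite mean
in an ACD model with stationary covariates. Their inference concerns the
covariate effects, and the ACD parameters are a nuisance. Taking logarithms in
the first step is not new: they do so, as does Hol\'y (2026). Two further
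precedents concern the mechanism. Vaynman and Beare (2014) show that a sample
moment used for variance targeting can pass a stable limit on to GARCH
estimates. Mikosch and St\u aric\u a (2004) show that neglected changes of scale
produce spurious persistence. Here the changes of scale are created by the
adjustment itself, and they act through their square, which is the origin of
the threshold $4/3$.

\section{Main results}

Put $\theta=(\lambda,\alpha,\beta)'$ with $e^\lambda=\omega/(1-\beta)$, and let
$\Theta\subset\R\times(0,\infty)\times(0,1)$ be a compact rectangle. Given
positive data $z_1,\dots,z_n$, the QMLE $\hat\theta$ is any minimizer of
\begin{equation}\label{qmle}
\sum_{i=1}^n\Big(\log\hat\psi_i(\theta)+\frac{z_i}{\hat\psi_i(\theta)}\Big),
\qquad\hat\psi_i(\theta)=e^\lambda+\alpha\sum_{j=1}^{i-1}\beta^{j-1}z_{i-j},
\end{equation}
subject to $(\lambda-n^{-1}\sum_i\log z_i,\alpha,\beta)'\in\Theta$. The
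centering makes the estimate of $\vartheta=(\alpha,\beta)'$ independent of the
unit in which the $z_i$ are measured. With $A_i=\alpha_0\eps_i+\beta_0$, we
assume throughout:

\smallskip\noindent
\begin{tabular}{lp{13.6cm}}
(C.1)& The $\eps_i$ are i.i.d., positive, and have a density. Moreover
$\E[\eps_i]=1$, $\sigma^2=\mathrm{Var}(\eps_i)<\infty$, and
$\E[\eps_i^{-\delta}]<\infty$ for some $\delta>0$.\\
(C.2)& $\omega_0,\alpha_0,\beta_0>0$, $\E[\log A_i]<0$, and $\{y_i\}$ is the
strictly stationary solution of (\ref{m2}).\\
(C.3)& $(\lambda_0-\E[\log y_i],\alpha_0,\beta_0)'$ is an interior point of
$\Theta$.
\end{tabular}
\smallskip

Define $\kappa=\sup\{r\in(0,2]:\E[A_i^r]<1\}$. This is the tail index,
truncated at two. It is larger than, equal to, or smaller than one according
as $\alpha_0+\beta_0$ is smaller than, equal to, or larger than one. Let
$\mu_n=\mu=\E[y_i]$ if $\kappa>1$, $\mu_n=\E[\min(\psi_i,n)]$ if $\kappa=1$, and
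$\mu_n=0$ if $\kappa<1$.

For $\kappa<2$ we use two known results on the recursion
$\psi_{i+1}=\omega_0+A_i\psi_i$. First, $\PP(\psi_i>x)\sim cx^{-\kappa}$ with
$c>0$ (Goldie, 1991). Second, $n^{-1/\kappa}\sum_{i\le n}(\psi_i-\mu_n)$ has a
non-degenerate $\kappa$-stable limit law (Guivarc'h and Le Page, 2008; see also
Mirek, 2011). Since $\alpha_0y_i=\psi_{i+1}-\beta_0\psi_i-\omega_0$, we get
$\PP(y_i>x)=O(x^{-\kappa})$ and
\begin{equation}\label{stable}
n^{-1/\kappa}\sum_{i=1}^n(y_i-\mu_n)\tod L(1),
\end{equation}
where $L$ is a non-degenerate $\kappa$-stable L\'evy process. The order of
$n(T)$ is given by
\[
N=N_T=\lfloor T/\mu\rfloor\ \ (\kappa>1),\qquad
\lfloor T/(c\log T)\rfloor\ \ (\kappa=1),\qquad
\lfloor T^\kappa\rfloor\ \ (\kappa<1).
\]

Let $\psi_i(\theta)=e^\lambda+\alpha\sum_{j\ge1}\beta^{j-1}y_{i-j}$ and
$h_i=\partial\log\psi_i(\theta_0)/\partial\theta$. The first entry of $h_i$ is
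$w_i=e^{\lambda_0}/\psi_i\in(0,1)$. With $\Omega=\E[h_ih_i']$ and
$\mathbf e=(1,0,0)'$, define
\begin{equation}\label{defd}
\Sigma=\sigma^2[\Omega^{-1}]_{\vartheta\vartheta},\qquad
d=(d_\alpha,d_\beta)'=\big[\Omega^{-1}\big(2\E[w_i^2h_i]-\E[w_i^2]\,\mathbf e
\big)\big]_{\vartheta},
\end{equation}
where the subscripts select the $(\alpha,\beta)$ coordinates. The usual
estimator $\hat\Sigma$ replaces $\sigma^2$ by the sample mean of
$(z_i/\hat\psi_i(\hat\theta)-1)^2$, and $\Omega$ by the sample second moment
matrix of $\partial\log\hat\psi_i(\hat\theta)/\partial\theta$.

We begin with a general lemma on the effect of an adjustment error. For a
sequence or function $f$, the $p$-variation is
$V_p(f)=\sup(\sum_j|f(a_j)-f(a_{j-1})|^p)^{1/p}$, the supremum being over finite
increasing sequences $\{a_j\}$. For $s\in\R^n$ put $v(s)=n^{-1}\sum_is_i^2$, and
write $\hat\vartheta(s)$ and $\hat\Sigma(s)$ for the estimators computed from
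$z_i=y_ie^{-s_i}$. Thus $\hat\vartheta(0)$ is the infeasible QMLE that knows
$\phi$.

\begin{lemma}\label{main}
Fix $1\le p<2$ and $M<\infty$. There are constants $v_0>0$ and $C_0<\infty$
with the following property. Let $n$ be a random sample size such that $n/N$
and $N/n$ are $O_p(1)$. Then there are random variables $\eta_T\topr0$ such
that, simultaneously for all $s\in\R^n$ with $\sum_is_i=0$, $V_p(s)\le M$ and
$v(s)\le v_0$,
\begin{equation}\label{expansion}
\|\hat\vartheta(s)-\hat\vartheta(0)-v(s)\,d\|
\le C_0\,v(s)\|s\|_\infty+\eta_T\,\big(n^{-1/2}+v(s)\big).
\end{equation}
Moreover,
\begin{equation}\label{oracle}
\sqrt n\,(\hat\vartheta(0)-\vartheta_0)=\Big[\Omega^{-1}n^{-1/2}
\sum_{i=1}^n(\eps_i-1)h_i\Big]_\vartheta+o_p(1)=O_p(1),
\end{equation}
and $\hat\Sigma(s)\topr\Sigma$ for any random choice of such $s$ with
$v(s)\topr0$.
\end{lemma}

The second lemma concerns the direction $d$.

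\begin{lemma}\label{lemd}
(i) $d\neq0$ whenever
\begin{equation}\label{cond}
\E[(\beta_0+\alpha_0\eps_i)^{-2}]+\E[(1+\alpha_0\eps_i)^{-2}]\le2 .
\end{equation}
This inequality holds if $\kappa<2$ and $\alpha_0$ is below a positive bound
that depends only on $\sigma^2$. It also holds if $\sigma^2\le1.5$,
$0.02\le\alpha_0\le0.1$ and $\alpha_0+\beta_0\ge0.99$.

\noindent(ii) For a fixed innovation law and $\beta_0=1-\alpha_0$, we have
$d_\alpha+d_\beta\sim\sigma^2\alpha_0^2$ as $\alpha_0\downarrow0$.
\end{lemma}

Consider now least squares adjustment. Let $B:[0,1]\to\R^k$, $k\ge2$, have
entries of bounded variation that are linearly independent in $L^2[0,1]$.
Splines, trigonometric polynomials and interval dummies qualify. Let
$\tilde\gamma$ be the coefficient in the regression of $x_i$ on $B(u_i)$,
$i\le n(T)$. Let $\tilde\vartheta_T$ and $\tilde\Sigma_T$ be computed from
$z_i=x_i/B(u_i)'\tilde\gamma$. They may be defined arbitrarily if the
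regression is singular or a fitted value is not positive.

Put $\Lambda(u)=\int_0^u\phi(z)^{-1}dz$. When $\phi$ is non-random we normalize
$\Lambda(1)=1$, which only rescales $\omega_0$. For $1\le\kappa<2$ define
\[
Z=\Big(\int_0^1BB'\,d\Lambda\Big)^{-1}\int_0^1B(u)\phi(u)\,dL(\Lambda(u)),\qquad
\mathcal V=\int_0^1\Big(\frac{B'Z}{\phi}\Big)^2d\Lambda
-\Big(\int_0^1\frac{B'Z}{\phi}\,d\Lambda\Big)^2 .
\]

\begin{theorem}\label{thmA}
Let $\phi=B'\gamma_0$ for a fixed $\gamma_0$, with $\inf\phi>0$. As
$T\to\infty$:
\begin{itemize}
\item[(i)] If $\kappa>4/3$, then
$\sqrt{n(T)}(\tilde\vartheta_T-\vartheta_0)\tod \mathcal N(0,\Sigma)$.
\item[(ii)] If $\kappa=4/3$, then
$\sqrt{n(T)}(\tilde\vartheta_T-\vartheta_0)\tod
\mathcal N(0,\Sigma)+\mu^{-2}\mathcal V\,d$, with independent summands.
\item[(iii)] If $1<\kappa<4/3$, then
$T^{2-2/\kappa}(\tilde\vartheta_T-\vartheta_0)\tod\mu^{-2/\kappa}\mathcal V\,d$.
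\item[(iv)] If $\kappa=1$, then
$(\log T)^2(\tilde\vartheta_T-\vartheta_0)\tod c^{-2}\mathcal V\,d$.
\item[(v)] If $\kappa<1$ and $d\ne0$, then
$\liminf_T\PP(\|\tilde\vartheta_T-\vartheta_0\|>\delta)>0$ for some $\delta>0$.
\end{itemize}
In (ii)--(iv), $\mathcal V>0$ a.s. In (i)--(iv), $n(T)/N\topr1$ and
$\tilde\Sigma_T\topr\Sigma$.
\end{theorem}

The reported standard errors therefore give no warning in cases (ii)--(iv).
Part (iv) and Lemma~\ref{lemd}(ii) immediately give the following.

\begin{corollary}\label{cor}
For each innovation law satisfying (C.1) there is an $\alpha^*>0$ such that, in
the setting of Theorem~\ref{thmA} with $\alpha_0+\beta_0=1$ and
$\alpha_0<\alpha^*$,
\[
\frac{\sqrt{n(T)}\,(\tilde\alpha_T+\tilde\beta_T-1)}
{\{(1,1)\tilde\Sigma_T(1,1)'\}^{1/2}}\topr+\infty .
\]
\end{corollary}

We turn to the remedy. For $f\in\R^n$ let $K(f)$ be the number of its maximal
constant stretches. With $n=n(T)$ and a penalty $\pi_n$, let
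\begin{equation}\label{potts}
\hat g\in\arg\min_{f\in\R^n}\Big\{\sum_{i=1}^n(\log x_i-f_i)^2+\pi_nK(f)\Big\}.
\end{equation}
This is the jump-penalized least squares fit of Yao (1988) and Boysen et al.\
(2009), which is computed exactly by dynamic programming. Let
$\hat\vartheta_T$ and $\hat\Sigma_T$ be computed from $z_i=x_ie^{-\hat g_i}$.

\begin{theorem}\label{thmB}
Let $\phi=\phi_T$ be possibly random, with arbitrary dependence on
$\{\eps_i\}$, and suppose that $\sup|\log\phi_T|+V_p(\log\phi_T)=O_p(1)$ for some
$1\le p<2$. Let $\pi_n/(\log n)^5\to\infty$ and $\pi_n=o(n^{(2-p)/4})$. Then, for
every $\kappa$:
\begin{itemize}
\item[(i)] $\sqrt{n(T)}(\hat\vartheta_T-\hat\vartheta(0))\topr0$,
$\sqrt{n(T)}(\hat\vartheta_T-\vartheta_0)=O_p(1)$ and $\hat\Sigma_T\topr\Sigma$.
\item[(ii)] If $\phi$ is a fixed non-random function, and is Lipschitz in the
case $\kappa<1$, then
\[
\hat\Sigma_T^{-1/2}\sqrt{n(T)}\,(\hat\vartheta_T-\vartheta_0)\tod \mathcal N(0,I_2).
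\]
\end{itemize}
\end{theorem}

The choice $\pi_n=(\log n)^6$ is admissible for all $p<2$, so neither $p$ nor
$\kappa$ has to be known. The variation condition covers sums of a function of
bounded variation and a H\"older function of any order above $1/2$. From $p=2$
onwards, a pattern can imitate a change in $\alpha$ of at least the size of the
sampling error.

\begin{proposition}\label{prop}
Let $p\ge2$ and $b>0$. There are patterns $\phi_T$ with
$\sup|\log\phi_T|+V_p(\log\phi_T)=O_p(1)$, and with $\phi_T(u_i)$ determined by
$\{\eps_j\}_{j<i}$, such that for large $T$ the observed durations coincide with
those of the stationary model with parameters
$(\omega_0,\alpha_0+bN^{-1/p},\beta_0)$ and $\phi\equiv1$.
\end{proposition}

\begin{remark}
We do not know whether $d$ can vanish when (\ref{cond}) fails, or whether the
Lipschitz condition in Theorem~\ref{thmB}(ii) is needed. The conditions on
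$\pi_n$ are asymptotic and are not advice for finite samples. A pattern repeated
over a growing number of days calls for a different asymptotic scheme, which is
not treated here.
\end{remark}

\section*{References}

\refe{Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O.} (2009)
Consistencies and rates of convergence of jump-penalized least squares
estimators. \emph{The Annals of Statistics}, 37:157--183.

\refe{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2023) Asymptotics
for the generalized autoregressive conditional duration model.
\textsc{arXiv}:2307.01779.

\refe{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2024) Tail
behavior of ACD models and consequences for likelihood-based estimation.
\emph{Journal of Econometrics}, 238:105613.

\refe{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2025a) A comment
on: ``Autoregressive conditional duration: a new model for irregularly spaced
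transaction data''. \emph{Econometrica}, 93:719--729.

\refe{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2025b) Beyond the
mean: limit theory and tests for infinite-mean autoregressive conditional
durations. \textsc{arXiv}:2505.06190.

\refe{Dudley, R.M.} (1992) Fr\'echet differentiability, $p$-variation and uniform
Donsker classes. \emph{The Annals of Probability}, 20:1968--1982.

\refe{Engle, R.F. and Russell, J.R.} (1998) Autoregressive conditional duration:
a new model for irregularly spaced transaction data. \emph{Econometrica},
66:1127--1162.

\refe{Francq, C. and Zako\"ian, J.-M.} (2004) Maximum likelihood estimation of
pure GARCH and ARMA-GARCH processes. \emph{Bernoulli}, 10:605--637.

\refe{Goldie, C.M.} (1991) Implicit renewal theory and tails of solutions of
random equations. \emph{The Annals of Applied Probability}, 1:126--166.

\refe{Guivarc'h, Y. and Le Page, \'E.} (2008) On spectral properties of a family
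of transfer operators and convergence to stable laws for affine random walks.
\emph{Ergodic Theory and Dynamical Systems}, 28:423--446.

\refe{Hafner, C.M. and Linton, O.} (2010) Efficient estimation of a multivariate
multiplicative volatility model. \emph{Journal of Econometrics}, 159:55--73.

\refe{Hautsch, N.} (2012) \emph{Econometrics of Financial High-Frequency Data}.
Springer, Berlin.

\refe{Hol\'y, V.} (2026) Modeling trade durations under temporal granularity
effects in forex markets. \textsc{arXiv}:2609.02660.

\refe{Jiang, F., Li, D. and Zhu, K.} (2021) Adaptive inference for a
semiparametric generalized autoregressive conditional heteroskedasticity model.
\emph{Journal of Econometrics}, 224:306--329.

\refe{L\'epingle, D.} (1976) La variation d'ordre $p$ des semi-martingales.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
36:295--316.

\refe{Mikosch, T. and St\u aric\u a, C.} (2004) Nonstationarities in financial
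time series, the long-range dependence, and the IGARCH effects. \emph{The Review
of Economics and Statistics}, 86:378--390.

\refe{Mirek, M.} (2011) Heavy tail phenomenon and convergence to stable laws for
iterated Lipschitz maps. \emph{Probability Theory and Related Fields},
151:705--734.

\refe{Rio, E.} (2009) Moment inequalities for sums of dependent random variables
under projective conditions. \emph{Journal of Theoretical Probability},
22:146--163.

\refe{Rodr\'iguez-Poo, J.M., Veredas, D. and Espasa, A.} (2008) Semiparametric
estimation for financial durations. In \emph{High Frequency Financial
Econometrics}. Physica, Heidelberg.

\refe{Striaukas, J. and Roth, J.G.} (2026) Inference for sparse autoregressive
conditional duration models with possibly infinite mean.
\textsc{arXiv}:2612.44858.

\refe{Vaynman, I. and Beare, B.K.} (2014) Stable limit theory for the variance
targeting estimator. \emph{Advances in Econometrics}, 33:639--672.

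\refe{Wu, W.B.} (2005) Nonlinear system theory: another look at dependence.
\emph{Proceedings of the National Academy of Sciences}, 102:14150--14154.

\refe{Yao, Y.-C.} (1988) Estimating the number of change-points via Schwarz'
criterion. \emph{Statistics \& Probability Letters}, 6:181--189.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Preliminaries}

The letters $C<\infty$ and $\varrho\in(0,1)$ denote non-random constants that may
change from line to line. Write $\nabla=\partial/\partial\theta$,
$\mathcal F_i=\sigma(\eps_j:j\le i)$, $Y_m=\sum_{i=1}^my_i$, and
\[
\ell_i(\theta)=\log\psi_i(\theta)+y_i/\psi_i(\theta),\qquad
\xi_i=\nabla\ell_i(\theta_0)=(1-\eps_i)h_i,\qquad
\Xi_N(r)=N^{-1/2}\sum_{i\le Nr}\xi_i .
\]
By the martingale functional CLT, $\Xi_N$ converges weakly to a Brownian motion
with covariance $\sigma^2\Omega$. We use two standard facts from Francq and
Zako\"ian (2004, proofs of Theorems 2.1 and 2.2): $\Omega$ is positive definite,
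and $\psi_i(\theta)=\psi_i$ a.s.\ only if $\theta=\theta_0$.

\step{Envelopes} Fix $0<a<\min(\kappa,1)$, so that $\E[A_i^a]<1$ and
$\E[y_i^a]<\infty$. Let $\bar\beta<1$ be the largest value of $\beta$ in
$\Theta$, and put
\[
m_{ij}=\min(1,\bar\beta^jy_{i-j}),\qquad D_i=1+\sum_{j\ge1}j^3m_{ij}.
\]
Since $\E[m_{ij}^r]\le C\bar\beta^{aj}$ for $r\ge1$, all moments of $D_i$ are
finite. On compact parameter sets with $\alpha>0$ and $0<\beta\le\bar\beta$ we have
$\beta^jy_{i-j}/\psi_i(\theta)\le Cm_{ij}$. Hence the derivatives of
$\psi_i(\theta)$ up to order three are bounded by $CD_i\psi_i(\theta)$, and
$\psi_i/\psi_i(\theta)\le C+C\sum_j(\beta_0/\beta)^jm_{ij}$. So there is a closed
ball $U$ around $\theta_0$ for which $R_i=1+\sup_U\psi_i/\psi_i(\theta)$ has a
finite eighth moment. The variable $W_i=(1+\eps_i)R_iD_i^3$ is then square
integrable, because $\eps_i$ is independent of $(R_i,D_i)$.

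For $\theta\in U$ and $|t|\le M$, the derivatives of $\ell_i$ of orders one to
three at $\theta+t\mathbf e$ are bounded by $CW_i$. Also
\begin{equation}\label{fourth}
\|\partial_\lambda^3\nabla\ell_i(\theta_0+t\mathbf e)\|\le C(1+\eps_i)D_i,
\qquad|t|\le M,
\end{equation}
since $y_i/\psi_i(\theta_0+t\mathbf e)\le e^M\eps_i$, and differentiation in
$\lambda$ only produces factors $e^\lambda/\psi_i(\theta)\le1$.

\step{Restarts} We use a coupling in the manner of Wu (2005). To
\emph{restart at $k$} is to put $y_j^\circ=0$ for $j<k$ and
$\psi_k^\circ=e^{\lambda_0}$, and to run (\ref{m2}) forward with the same
innovations. A circle marks quantities computed from $\{y_j^\circ\}$. They are
independent of $\mathcal F_{k-1}$. For $i\ge k$,
\[
0\le\psi_i-\psi_i^\circ=(\psi_k-e^{\lambda_0})A_k\cdots A_{i-1}.
\]
Thus $\Delta_i=\sum_{j\ge1}j^3\bar\beta^j(y_{i-j}-y_{i-j}^\circ)$ satisfies
\begin{equation}\label{restart}
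\E[\Delta_i^a]\le C\varrho^{i-k},\quad\psi_i-\psi_i^\circ\le C\Delta_i,\quad
\|h_i-h_i^\circ\|+|D_i-D_i^\circ|\le CD_i\min(1,\Delta_i).
\end{equation}
In particular,
\begin{equation}\label{restartsum}
\sum_{i\ge k}\big(y_i-y_i^\circ+\|\xi_i-\xi_i^\circ\|\big)<\infty\quad
\text{a.s., with a law that does not depend on }k.
\end{equation}
Let $P_jX=\E[X|\mathcal F_j]-\E[X|\mathcal F_{j-1}]$. For $l\geq1$, restarting at
$i-l+1$ gives
\begin{equation}\label{proj}
\|P_{i-l}X_i\|_r\le2\|X_i-X_i^\circ\|_r
\end{equation}
for functions $X_i$ of $(\eps_i,y_{i-1},y_{i-2},\dots)$, where $\|\cdot\|_r$ is
the $L^r$ norm.

\step{Step approximations} Let $V_p(f)\le M$ and $\delta>0$. Scan the indices,
and start a new interval whenever $f$ differs by more than $\delta$ from its value
at the start of the current interval. Averaging $f$ over these intervals gives
$f^\delta$ with
\begin{equation}\label{greedy}
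K(f^\delta)\le1+(M/\delta)^p,\qquad\|f-f^\delta\|_\infty\le2\delta .
\end{equation}
Averaging over consecutive intervals does not increase $V_p$, since $V_p$ is
convex and does not increase on passing to a subsequence.

\step{The clock} If $\sup|\log\phi|\le M$, then $n(T)$ lies between the numbers
of partial sums $Y_m$ not exceeding $e^{-M}T$ and $e^MT$. By the ergodic theorem
for $\kappa>1$ and by (\ref{stable}) for $\kappa\le1$, it follows that $n(T)/N$ and
$N/n(T)$ are $O_p(1)$ in both theorems. For $\kappa=1$ this uses
$\mu_n\sim c\log n$.

Now let $\phi$ be fixed, with $V_p(\log\phi)<\infty$. Then $1/\phi$ is Riemann
integrable, and
\begin{equation}\label{riemann}
Y_m/T=\sum_{i\le m}(u_{i+1}-u_i)/\phi(u_i)
\end{equation}
is a Riemann sum for $\Lambda(u_{m+1})$ with mesh at most $C\max_{i\le m}y_i/T$.
If $\kappa\ge1$, then $Y_{\lfloor Nr\rfloor}/T\topr r$ for each $r$. By
monotonicity the convergence is uniform on $[0,2]$, so the mesh tends to zero.
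Hence
\begin{equation}\label{clock}
n(T)/N\topr1,\qquad\max_{i\le2N}|\Lambda(u_i)-i/N|\topr0\qquad(\kappa\ge1).
\end{equation}
As in CMRV, the first limit and the functional CLT turn (\ref{oracle}) into
\begin{equation}\label{clt}
\sqrt{n(T)}(\hat\vartheta(0)-\vartheta_0)
=-[\Omega^{-1}\Xi_N(1)]_\vartheta+o_p(1)\tod\mathcal N(0,\Sigma)\qquad(\kappa\ge1).
\end{equation}

\subsection{Proof of Lemma \ref{main}}

Since $V_p$ decreases in $p$, we may take $p>1$. It suffices to work on
$\{N/R\le n\le RN\}$ for an arbitrary fixed integer $R$, provided $v_0$ and $C_0$
do not depend on $R$. All $o_p$ and $O_p$ terms below are uniform over these $n$
and over $s$. Note that $\sqrt{v(s)}\le\|s\|_\infty\le M$, because $s$ is
centered. Also $\sum_i\log z_i=\sum_i\log y_i$. So, after shrinking $U$ if
necessary, the set over which (\ref{qmle}) is minimized eventually contains $U$
and lies in a fixed compact rectangle $\Theta^*$.

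\step{Weighted sums} Let $\zeta_i=\partial_\lambda\nabla\ell_i(\theta_0)$ and
$\chi_i=\partial^2_\lambda\nabla\ell_i(\theta_0)$. Let $X_i$ be
$(1+\eps_i)D_i$ or an entry of $\zeta_i$ or $\chi_i$. We claim that, for any fixed
$M'$, uniformly over $f\in\R^n$ with $\|f\|_\infty+V_p(f)\le M'$,
\begin{equation}\label{weighted}
n^{-1}\sum_{i=1}^nf_i(X_i-\E X_i)=o_p(1)\big(n^{-1/2}+v(f)\big).
\end{equation}
This is an analogue of Dudley's (1992) Donsker property of $p$-variation balls.

The variable $X_i$ is affine in $\eps_i$, with coefficients that are polynomials
in $(h_i,D_i)$. So $\|P_{i-l}X_i\|_2\le C\varrho^l$ by (\ref{restart}) and
(\ref{proj}). The partial sums $\Gamma_m=\sum_{i\le m}(X_i-\E X_i)$,
$0\le m\le RN$, are the sum over $l\ge0$ of the martingales
$\sum_{i\le m}P_{i-l}X_i$. Fix $2<q<p/(p-1)$. By L\'epingle's (1976)
inequality, the $q$-variation of a martingale has $L^2$ norm at most a constant
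times that of its terminal value. Therefore $V_q(\Gamma)=O_p(\sqrt N)$.

Let $\mathrm{osc}(\eta)=\max_{|m-m'|\le\eta N}|\Gamma_m-\Gamma_{m'}|$. Apply the
functional CLT to finitely many of the martingales and Doob's inequality to
the rest. This shows that $\mathrm{osc}(\eta)/\sqrt N\topr0$ as $N\to\infty$ and
then $\eta\to0$.

Let $f^{(j)}$ be the approximation (\ref{greedy}) with $\delta=2^{-j}$, $j\ge0$.
The difference $f^{(j+1)}-f^{(j)}$ has at most $C2^{jp}$ stretches and is bounded
by $C2^{-j}$. H\"older's inequality gives
\[
\Big|\sum_i(f_i-f_i^{(J)})(X_i-\E X_i)\Big|\le
CV_q(\Gamma)\sum_{j\ge J}2^{-j\{1-p(1-1/q)\}},
\]
and the series converges. An average of $f$ over an interval longer than
$\eta N$ is at most $(Rv(f)/\eta)^{1/2}$ in modulus. Hence
\[
\Big|\sum_if_i^{(J)}(X_i-\E X_i)\Big|\le
C2^{Jp}\big\{(Rv(f)/\eta)^{1/2}V_q(\Gamma)+\mathrm{osc}(\eta)\big\}.
\]
Choose $J$ large, then $\eta$ small, then $v_1$ small. With probability close to
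one, the whole sum is then at most an arbitrarily small multiple of $\sqrt N$ for
all $f$ with $v(f)\le v_1$. For $v(f)>v_1$ the same bounds give
$O_p(\sqrt N)=o_p(nv(f))$. This proves (\ref{weighted}).

\step{Freezing the scale} Put
\[
\Psi_i(\theta;s)=e^{s_i}\hat\psi_i(\theta)=e^{\lambda+s_i}
+\alpha\sum_{j=1}^{i-1}\beta^{j-1}y_{i-j}e^{s_i-s_{i-j}} .
\]
The criterion (\ref{qmle}) equals $\sum_i(\log\Psi_i+y_i/\Psi_i)$. Let
\[
H_i(\theta;s)=\big(\log\Psi_i,\ y_i/\Psi_i,\ \nabla\log\Psi_i,\
(1-y_i/\Psi_i)\nabla\log\Psi_i\big),
\]
and let $H_i(\theta)$ be the same vector formed from $\psi_i(\theta)$. We claim
that
\begin{equation}\label{freeze}
\sum_{i=1}^n\sup_{\theta\in U}\|H_i(\theta;s)-H_i(\theta+s_i\mathbf e)\|
=o_p(\sqrt N),
\end{equation}
and that for the first component the supremum may be taken over $\Theta^*$.

We pass from $\psi_i(\theta+s_i\mathbf e)$ to $\Psi_i$ in two moves. The first
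multiplies the $j$th term by $e^{s_i-s_{i-j}}\in[e^{-M},e^M]$ for $j<i$. The second
deletes the terms with $j\ge i$. Since $\Psi_i$ is bounded below, the second move
changes $H_i$ by at most
\[
C(1+y_i)\Big(1+\sum_{j\ge1}j\bar\beta^jy_{i-j}\Big)
\sum_{j\ge i}j\bar\beta^jy_{i-j}.
\]
The moment of order $a/3$ of this bound decays geometrically in $i$, so the
bounds are a.s.\ summable.

During the first move, the derivative of $H_i$ with respect to the $j$th
multiplier is bounded by $CW_{ij}$, where $W_{ij}=(1+\eps_i)R_iD_i\,jm_{ij}$ and
$\|W_{ij}\|_2\le C\varrho^j$. For the first component the bound $Cm_{ij}$ holds on
all of $\Theta^*$. With $p^*=p/(p-1)>2$, the total effect is at most
\begin{equation}\label{holder}
C\sum_{j\ge1}\sum_{j<i\le n}W_{ij}|s_i-s_{i-j}|
\le CM\sum_{j\ge1}j\Big(\sum_{i\le RN}W_{ij}^{p^*}\Big)^{1/p^*}.
\end{equation}
For any $b\ge0$, the $\ell^{p^*}$ norm on the right has expectation at most
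$b(RN)^{1/p^*}+\sqrt{RN}\,\|W_{1j}1\{W_{1j}>b\}\|_2$. This expectation is therefore
$o(\sqrt N)$ for each $j$, and at most $C\sqrt{RN}\varrho^j$. Dominated
convergence shows that (\ref{holder}) is $o_p(\sqrt N)$, which proves
(\ref{freeze}).

\step{Localization} Let $F(x)=e^x-1-x\ge0$. Up to terms free of $\theta$, the
criterion divided by $n$ is $Q_n(\theta)=n^{-1}\sum_iF(\log(y_i/\Psi_i))$. Let
$F_0=\E F(\log\eps_i)$. Then
\[
\E F\big(\log(y_i/\psi_i(\theta))\big)
=F_0+\E F\big(\log(\psi_i/\psi_i(\theta))\big)\in(F_0,\infty]
\quad\text{for }\theta\ne\theta_0 .
\]
Fix a small $r>0$. By monotone convergence and compactness there are $b,\delta>0$
such that the same expectation, with $F$ replaced by $\min(F,b)$, exceeds
$F_0+\delta$ on $\{\theta\in\Theta^*:\|\theta-\theta_0\|\ge r\}$. The function
$\min(F,b)$ is bounded and Lipschitz, and
$|\log\psi_i(\theta+s_i\mathbf e)-\log\psi_i(\theta)|\le|s_i|$. The uniform ergodic
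theorem and (\ref{freeze}) give
\[
\inf_{\|\theta-\theta_0\|\ge r}Q_n(\theta)\ge F_0+\delta-C\sqrt{v(s)}-o_p(1).
\]
Similarly, (\ref{freeze}) and the Cauchy--Schwarz inequality give
$Q_n(\theta_0)\le F_0+C\sqrt{v(s)}+o_p(1)$. So if $v_0$ is small enough, then with
probability tending to one every minimizer $\hat\theta(s)$ lies within $r$ of
$\theta_0$ and solves the likelihood equation.

\step{Expansion} Write $v=v(s)$, $\bar\xi=n^{-1}\sum_i\xi_i=O_p(n^{-1/2})$ and
$\mathcal S(\theta)=n^{-1}\sum_i\nabla\ell_i(\theta+s_i\mathbf e)$. By
(\ref{freeze}), $\mathcal S(\hat\theta(s))=o_p(n^{-1/2})$. By Taylor's formula and
(\ref{fourth}),
\[
\Big\|\mathcal S(\theta_0)-\bar\xi-\frac1n\sum_is_i\zeta_i
-\frac1{2n}\sum_is_i^2\chi_i\Big\|
\le\frac{C\|s\|_\infty}{n}\sum_is_i^2(1+\eps_i)D_i .
\]
Apply (\ref{weighted}) with $f_i=s_i$ and $f_i=s_i^2$, and recall that
$\sum_is_i=0$. This gives
\begin{equation}\label{score}
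\mathcal S(\theta_0)=\bar\xi+\tfrac12v\,\E[\chi_i]+O(v\|s\|_\infty)
+o_p(1)(n^{-1/2}+v).
\end{equation}
Here and below the constants in $O(\cdot)$ are non-random, do not depend on $R$,
and are valid with probability tending to one.

Next, $\mathcal S(\hat\theta)-\mathcal S(\theta_0)=\bar\Omega(\hat\theta-\theta_0)$,
where $\bar\Omega$ is the Jacobian of $\mathcal S$ averaged along the segment. The
envelope $W_i$, the ergodic theorem and the Cauchy--Schwarz inequality give
\[
\bar\Omega=\Omega+o_p(1)+O(\|\hat\theta-\theta_0\|+\sqrt v).
\]
Choose $r$, and then $v_0$, so small that $\|\bar\Omega^{-1}\|\le2\|\Omega^{-1}\|$
with probability tending to one. Then
$\|\hat\theta-\theta_0\|\le O_p(n^{-1/2})+O(v)$, and so
$\bar\Omega^{-1}=\Omega^{-1}+o_p(1)+O(\sqrt v)$. Since
$n^{-1/2}\sqrt v\le n^{-1/4}(n^{-1/2}+v)$ and $v^{3/2}\le v\|s\|_\infty$,
(\ref{score}) yields
\begin{equation}\label{full}
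\hat\theta(s)-\theta_0=-\Omega^{-1}\bar\xi-\tfrac12v\,\Omega^{-1}\E[\chi_i]
+O(v\|s\|_\infty)+o_p(1)(n^{-1/2}+v).
\end{equation}

To compute $\E[\chi_i]$, regard $\eps=y_i/\psi_i(\theta)$, $h$ and $w$ as functions of
$\theta$. They satisfy $\partial_\lambda\eps=-w\eps$,
$\partial_\lambda h=w(\mathbf e-h)$ and $\partial_\lambda w=w(1-w)$. Differentiating
$\nabla\ell_i=(1-\eps)h$ twice and taking expectations at $\theta_0$ gives
\[
\E[\chi_i]=\E[(w_i-4w_i^2)h_i]+2\E[w_i^2]\,\mathbf e .
\]
As $\Omega^{-1}\E[w_ih_i]=\mathbf e$, the $\vartheta$-part of
$-\frac12\Omega^{-1}\E[\chi_i]$ is $d$. So (\ref{full}) proves (\ref{expansion}) and
(\ref{oracle}).

\step{Standard errors} Suppose $v\topr0$, so that $\hat\theta\topr\theta_0$. The
squares of the terms in (\ref{freeze}) sum to $o_p(N)$. Moreover
$\|H_i(\hat\theta+s_i\mathbf e)-H_i(\theta_0)\|\le
CW_i(\|\hat\theta-\theta_0\|+|s_i|)$, and for each $b$,
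\[
n^{-1}\sum_iW_i^2s_i^2\le b^2v+M^2n^{-1}\sum_iW_i^21\{W_i>b\}.
\]
Hence $n^{-1}\sum_i\|H_i(\hat\theta;s)-H_i(\theta_0)\|^2\topr0$. The ergodic theorem
now gives $\hat\Sigma(s)\topr\Sigma$. \hfill$\square$

\subsection{Proof of Lemma \ref{lemd}}

We drop the subscript $0$ on the parameters, and the time index where possible.
Put $\nu_k=\E[w^k]$ and $G_i=\psi_{i+1}/\psi_i=A_i+(1-\beta)w_i$, so that
$w_{i+1}=w_i/G_i$. With $q_k(w)=\E[G_i^{-k}|w_i=w]$, stationarity gives
\begin{equation}\label{stat}
\nu_k=\E[w^kq_k(w)],\qquad\E[\log G]=0 .
\end{equation}
The entries of $h$ are $w$, $(1-w)/\alpha$ and a third, which we call $h^\beta$.

\step{Part (i)} If $d=0$, then $2\E[w^2h]-\nu_2\mathbf e=t\,\E[wh]$ for some $t$.
The second coordinate reads $2(\nu_2-\nu_3)=t(\nu_1-\nu_2)$, so $t>0$. The first
reads $2\nu_3-\nu_2=t\nu_2$. Hence $\nu_3/\nu_2>1/2$.

On the other hand, $q_2$ is convex and strictly decreasing on $[0,1]$. Inserting
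$q_2(w)\le(1-w)q_2(0)+wq_2(1)$ in (\ref{stat}) gives
\[
\frac{\nu_3}{\nu_2}\le\frac{q_2(0)-1}{q_2(0)-q_2(1)} .
\]
The right side is at most $1/2$ when $q_2(0)+q_2(1)\le2$, which is (\ref{cond}).

By a second order Taylor bound at $\eps=1$, the left side of (\ref{cond}) is at
most
\[
(\alpha+\beta)^{-2}+(1+\alpha)^{-2}+3\alpha^2\sigma^2(1+\beta^{-4}).
\]
If $\kappa<2$, then $(\alpha+\beta)^2+\alpha^2\sigma^2=\E[A^2]\ge1$, and the bound
is at most $2-2\alpha+O(\alpha^2)$. In the numerical range, the bound is largest
at $\sigma^2=1.5$ and $\beta=0.99-\alpha$. It is then convex in $\alpha$, and it is
below $1.99$ at both $\alpha=0.02$ and $\alpha=0.1$.

\step{Part (ii)} Now $G=1+\alpha(\eps-1+w)\ge1/2$ for $\alpha\le1/2$. By Taylor's
formula and dominated convergence, uniformly in $w\in[0,1]$,
\begin{align*}
q_k(w)&=1-k\alpha w+\tfrac12k(k+1)\alpha^2(\sigma^2+w^2)+o(\alpha^2),\\
\E[\log G|w]&=\alpha w-\tfrac12\alpha^2(\sigma^2+w^2)+o(\alpha^2).
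\end{align*}
Since $\nu_{k+1}\le\nu_k$, (\ref{stat}) gives $\nu_1\sim\alpha\sigma^2/2$ and
$\nu_{k+1}\sim(k+1)\nu_k\alpha\sigma^2/2$. Therefore
\begin{equation}\label{mom}
\nu_k\sim k!\,(\alpha\sigma^2/2)^k,\qquad\|q_k-1\|_2=O(\alpha^2),\qquad
\|w(q_k-1)\|_2=O(\alpha^3).
\end{equation}
Let $X_i=\alpha h_i^\beta+w_i-1$. From
$\partial_\beta\psi_{i+1}=\psi_i-e^\lambda+\beta\,\partial_\beta\psi_i$ we get
$X_{i+1}=\beta X_i/G_i+(1/G_i-1)$. Stationarity and (\ref{mom}) then give
\begin{align*}
\alpha\E[X]&=\beta\E[X(q_1-1)]+\E[q_1-1]=O(\alpha^2)(1+\|X\|_2),\\
\alpha\E[wX]&=\beta\E[wX(q_2-1)]+\E[w(q_2-q_1)]=O(\alpha^3)(1+\|X\|_2),\\
\E[X^2]&=\beta^2\E[X^2q_2]+2\beta\E[X(q_2-q_1)]+\E[q_2-2q_1+1].
\end{align*}
By Jensen's inequality $\beta^2q_2\ge1-4\alpha$, and the last expectation is
$\alpha^2\sigma^2(1+o(1))$. So
$4\alpha\|X\|_2^2+O(\alpha^2)\|X\|_2\ge\alpha^2\sigma^2/2$ for small $\alpha$, whence
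$1/\|X\|_2=O(\alpha^{-1/2})$. It follows that the Gram matrix $\mathcal G$ of
$(1,\,w/\sqrt{\nu_2},\,X/\|X\|_2)$ converges to the matrix with unit diagonal,
$(1,2)$ entry $1/\sqrt2$, and zeros in positions $(1,3)$ and $(2,3)$.

For $x=(x_\lambda,x_\alpha,x_\beta)'$ we have $x'h=a_0+a_1w+a_2X$, where
\[
a_0=(x_\alpha+x_\beta)/\alpha,\qquad a_1=x_\lambda-a_0,\qquad a_2=x_\beta/\alpha .
\]
In these coordinates the equation $\Omega x=2\E[w^2h]-\nu_2\mathbf e$, which defines
$d$, becomes
\[
\mathcal G\begin{pmatrix}a_0\\a_1\sqrt{\nu_2}\\a_2\|X\|_2\end{pmatrix}
=\begin{pmatrix}\nu_2\\(2\nu_3-\nu_2)/\sqrt{\nu_2}\\2\E[w^2X]/\|X\|_2\end{pmatrix}
=\sqrt{\nu_2}\left\{\begin{pmatrix}0\\-1\\0\end{pmatrix}+o(1)\right\}.
\]
Hence $a_0\sim\sqrt{2\nu_2}\sim\alpha\sigma^2$, and
$d_\alpha+d_\beta=\alpha a_0\sim\alpha^2\sigma^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thmA}}

Write $n=n(T)$, $S_m=Y_m-m\mu_N$ and $a_N=N^{1/\kappa}$.

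\step{Finite-dimensional limits} Let $\kappa<2$. By (\ref{stable}),
$S_{\lfloor Nr\rfloor}/a_N$ converges in law for each $r>0$, to a limit that is
weakly continuous in $r$. For $\kappa=1$ this uses
$\mu_{\lfloor Nr\rfloor}-\mu_N\to c\log r$. By (\ref{restartsum}), restarting at
finitely many indices changes $S/a_N$ and $\Xi_N$ by $o_p(1)$, and it makes the
increments between these indices independent. So the finite-dimensional
distributions of $S_{\lfloor N\cdot\rfloor}/a_N$ converge to those of $L$.

For the same reason, every subsequential limit of an increment of
$(S/a_N,\Xi_N)$ is infinitely divisible. Its first component has no Gaussian part
and its second has no L\'evy measure. By the L\'evy--Khintchine formula the two are
independent. Thus the convergence holds jointly with that of $\Xi_N(1)$, whose
limit is independent of $L$.

\step{Oscillations} Let $1\le\kappa<2$. The sequence $m^{-1/\kappa}(Y_m-m\mu_m)$ is
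tight. For $\kappa=1$ we also have $0\le\mu_N-\mu_m\le C\log(N/m)$, $m\le N$. Hence,
for each $\eta>0$,
\begin{equation}\label{o0}
\lim_{\delta\to0}\limsup_{N}\max_{m\le\delta N}\PP(|S_m|>\eta a_N)=0 .
\end{equation}
Let $\PP_x$ refer to the Markov chain $\{\psi_i\}$ started from $\psi_1=x$. Replacing
the stationary starting value by $x$ changes every $S_m$ by at most
\begin{equation}\label{start}
|x-\psi_1|\sum_{i\ge1}\eps_iA_1\cdots A_{i-1},
\end{equation}
and the series is a.s.\ finite. So for small $b,\delta>0$ and large $N$ we have
$\PP_x(|S_m|\le\eta a_N/2)\ge1/2$ for all $x\le ba_N$ and $m\le\delta N$. Stopping at
the first $m$ with $|S_m|>\eta a_N$, as in Ottaviani's inequality, gives
\[
\PP\Big(\max_{m\le\delta N}|S_m|>\eta a_N\Big)\le
2\PP(|S_{\lfloor\delta N\rfloor}|>\eta a_N/2)+(\delta N+1)\PP(\psi_1>ba_N).
\]
By (\ref{o0}) and the tail of $\psi_1$, therefore,
\begin{equation}\label{o1}
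\lim_{\delta\to0}\limsup_N\PP\Big(\max_{m\le\delta N}|S_m|>\eta a_N\Big)=0 .
\end{equation}

Let $\tau_0=0$, let $\tau_{j+1}$ be the first $m>\tau_j$ with
$|S_m-S_{\tau_j}|>\eta a_N$, and put $K_\eta=\#\{j:\tau_j\le2N\}$. By (\ref{o1}) and
(\ref{start}) there are $b,\delta>0$ such that, for large $N$,
\[
\PP(\tau_{j+1}-\tau_j>\delta N\,|\,\mathcal F_{\tau_j})\ge1/2
\quad\text{on }\{\tau_j\le 2N,\ \psi_{\tau_j+1}\le ba_N\}.
\]
At most $2/\delta+1$ gaps of this length can start in $[0,2N]$. Thus
\[
\E[K_\eta]\le2(2/\delta+1)+(2N+1)\PP(\psi_1>ba_N)=O(1).
\]
As $\max_{i\le2N}|y_i-\mu_N|=O_p(a_N)$, we also get $\max_{m\le2N}|S_m|=O_p(a_N)$.

\step{Sums with endogenous weights} We claim that for $1\le\kappa<2$ and $f$ of
bounded variation,
\begin{equation}\label{integral}
a_N^{-1}\sum_{i=1}^nf(u_i)(y_i-\mu_N)\tod\int_0^1f(u)\,dL(\Lambda(u)),
\end{equation}
jointly for finitely many $f$ and jointly with $\Xi_N(1)$.

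If $f$ is a step function, the sum is a linear combination of the values of $S$ at
$n$ and at the indices where $u_i$ reaches or passes a breakpoint. By
(\ref{clock}), (\ref{o1}) and stationarity, these indices may be replaced by their
deterministic approximations. The finite-dimensional limits then apply.

For general $f$, take step functions $f_l\to f$ uniformly with
$V_1(f_l)\le V_1(f)$, and put $g=f-f_l$. On $[0,2N]$, write $S$ as the sequence
equal to $S_{\tau_j}$ on $[\tau_j,\tau_{j+1})$, plus a remainder bounded by
$\eta a_N$. Sum the remainder by parts and use that $u_i$ is increasing. On
$\{n\le2N\}$ this gives
\[
\Big|\sum_{i=1}^ng(u_i)(y_i-\mu_N)\Big|\le
2K_\eta\|g\|_\infty\max_{m\le2N}|S_m|+\eta a_N\big(\|g\|_\infty+2V_1(f)\big).
\]
After division by $a_N$, the bound vanishes in probability as $N\to\infty$, then
$l\to\infty$, then $\eta\to0$. The integrals of $f_l$ against $L\circ\Lambda$
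converge in probability to that of $f$. This proves (\ref{integral}).

\step{Parts (ii)--(iv)} Let $G_T=n^{-1}\sum_iB(u_i)B(u_i)'$. By (\ref{clock}), the
empirical distribution of the $u_i$ converges weakly to $d\Lambda$ in probability.
As $B$ is bounded and a.e.\ continuous, $G_T\topr\int_0^1BB'd\Lambda$, which is
positive definite. We have
\begin{equation}\label{ols}
\tilde\gamma/\mu_N-\gamma_0=G_T^{-1}\frac1{n\mu_N}\sum_{i=1}^nB(u_i)\phi(u_i)(y_i-\mu_N),
\end{equation}
and $n\mu_N/T\topr1$. With $r_T=a_N/T\to0$, (\ref{integral}) gives
$r_T^{-1}(\tilde\gamma/\mu_N-\gamma_0)\tod Z$. In particular the fitted curve is
positive with probability tending to one.

By scale invariance $\tilde\vartheta_T=\hat\vartheta(s)$, where $s$ is obtained by
centering the sequence
\[
\log\big\{1+B(u_i)'(\tilde\gamma/\mu_N-\gamma_0)/\phi(u_i)\big\}.
\]
Thus $\|s\|_\infty\le V_1(s)=O_p(r_T)$ and $v(s)/r_T^2\tod\mathcal V$.
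Lemma~\ref{main} gives $\tilde\Sigma_T\topr\Sigma$ and
\[
\tilde\vartheta_T-\vartheta_0=\hat\vartheta(0)-\vartheta_0+v(s)\,d
+o_p(N^{-1/2}+r_T^2).
\]
For $\kappa>1$ we have $r_T^2\sim\mu^{-2/\kappa}T^{2/\kappa-2}$, and for $\kappa=1$ we
have $r_T^2\sim(c\log T)^{-2}$. So $\sqrt Nr_T^2$ tends to $\mu^{-2}$ if $\kappa=4/3$
and to infinity if $\kappa<4/3$. Together with (\ref{clt}) this proves (ii)--(iv).

Finally, $\mathcal V=0$ only if $Z$ is a multiple of $\gamma_0$. As $k\ge2$, there is
an $x\ne0$ orthogonal to $\gamma_0$. Then $x'Z$ is the integral against $L$ of a
bounded function that is not a.e.\ zero. It has a non-degenerate stable law, and so
$\PP(x'Z=0)=0$.

\step{Part (i)} Choose $4/3<r<\kappa$, so that $\E[y_i^r]<\infty$. Summing (\ref{m2})
gives
\[
(1-\alpha_0-\beta_0)S_m=(1-\beta_0)\sum_{i\le m}\psi_i(\eps_i-1)+\psi_1-\psi_{m+1}.
\]
By Burkholder's inequality, $\max_{m\le2N}|S_m|=O_p(N^{1/r})$. Summation by parts in
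(\ref{ols}) yields $V_1(s)=O_p(N^{1/r-1})$, and so $v(s)=o_p(N^{-1/2})$. Now apply
Lemma~\ref{main} and (\ref{clt}).

\step{Part (v)} We show that the regression selects a prescribed wrong curve with
probability bounded away from zero. Take $v_0$ and $C_0$ from Lemma~\ref{main} with
$p=M=1$. Choose $\gamma_1$ not proportional to $\gamma_0$, but so close to it that
$\phi_1=B'\gamma_1$ is bounded away from zero and
\begin{equation}\label{close}
V_1(\log(\phi_1/\phi))<\min\{1,\sqrt{v_0},\|d\|/(4C_0)\}.
\end{equation}
Extend $\phi_1$ as a constant beyond $1$, put $\Lambda_1(u)=\int_0^u\phi_1^{-1}$, and
rescale $\gamma_1$ so that $\Lambda_1(1)=1$. The variance $v_1$ of $\log(\phi_1/\phi)$
under $d\Lambda_1$ on $[0,1]$ is positive. For $\eta>0$ consider
\[
E_T=\Big\{\max_{m\le2N}\big|Y_m/T-\Lambda(\Lambda_1^{-1}(m/N))\big|\le\eta\Big\}.
\]
The target path is continuous and strictly increasing, and $Y_m$ is increasing. So
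$E_T$ occurs as soon as the increments of $Y/T$ over a fine enough finite grid are
close enough to those of the target. For $\kappa<1$ we have $a_N\sim T$, and $L$ is a
strictly stable subordinator, whose increments have positive densities on
$(0,\infty)$. Hence $\liminf_T\PP(E_T)>0$ for every $\eta>0$.

On $E_T$ the mesh in (\ref{riemann}) is at most $C\eta+o(1)$. Write $\approx$ for
equality on $E_T$ up to errors with non-random bounds that vanish as $T\to\infty$ and
then $\eta\to0$. We obtain $u_i\approx\Lambda_1^{-1}(i/N)$ uniformly in $i\le2N$, then
$n/N\approx1$, and then
\[
G_T\approx\int_0^1BB'\,d\Lambda_1,\qquad
\frac1T\sum_{i=1}^nB(u_i)x_i\approx\int_0^1B(u)\,du
=\Big(\int_0^1BB'\,d\Lambda_1\Big)\gamma_1 .
\]
The second approximation holds because its left side is a Riemann sum. It follows
that $(n/T)\tilde\gamma\approx\gamma_1$.

Fix $\eta$ small. For large $T$, on $E_T$, the regression is non-singular and the
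fitted curve is positive. The centered error $s$ has $V_1(s)$ below the bound in
(\ref{close}), and $v(s)\ge v_1/2$. By Lemma~\ref{main}, on $E_T$,
\[
\|\tilde\vartheta_T-\vartheta_0\|\ge\tfrac34\|d\|\,v(s)-o_p(1)
\ge\tfrac38\|d\|\,v_1-o_p(1).
\]
This proves (v). \hfill$\square$

\subsection{Proof of Theorem \ref{thmB}}

Write $\log x_i=g_i+e_i$, with $g_i=\log\phi_T(u_i)+\E[\log y_i]$ and
$e_i=\log y_i-\E[\log y_i]$. For part (i) we may work on the event
$\{V_p(g)\le M,\ N/R\le n\le RN\}$ with $M$ and $R$ fixed. Norms of vectors without a
subscript are Euclidean.

\step{The noise} Let $r\ge2$. By (C.1), $\|P_ie_i\|_r\le Cr$. Combining
$\log(1+x)\le(r/a)x^{a/r}$ with (\ref{restart}) and (\ref{proj}) gives
$\|P_{i-l}e_i\|_r\le Cr\varrho^{l/r}$, with $C$ and $\varrho$ free of $r$. Martingale
differences $X_i$ satisfy $\|\sum X_i\|_r^2\le(r-1)\sum\|X_i\|_r^2$ (Rio, 2009).
Summing over $l$, we get $\|\sum_{i\in I}e_i\|_r\le Cr^{5/2}|I|^{1/2}$ for every
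interval $I$. Markov's inequality with $r=\log N$ and a union bound over intervals
give
\[
\tau:=\max_{I\subset[1,RN]}|I|^{-1/2}\Big|\sum_{i\in I}e_i\Big|
=O_p\big((\log N)^{5/2}\big).
\]
So $\pi_n\ge8\tau^2$ with probability tending to one. The next two steps are
deterministic consequences of this inequality.

\step{Mean squared error} For any $f\in\R^n$, (\ref{potts}) implies
\[
\|\hat g-g\|^2+\pi_nK(\hat g)\le\|f-g\|^2+\pi_nK(f)+2\sum_ie_i(\hat g_i-f_i).
\]
The sequence $\hat g-f$ has at most $K'=K(\hat g)+K(f)$ stretches. So the last term is
at most
\[
2\tau\sqrt{K'}\,\|\hat g-f\|\le4\tau^2K'+\tfrac12\|\hat g-g\|^2+\tfrac12\|f-g\|^2 .
\]
Hence $\|\hat g-g\|^2\le3\|f-g\|^2+3\pi_nK(f)$. Take $f=g^\delta$ from (\ref{greedy})
with $\delta=(\pi_n/n)^{1/(2+p)}$. Then
\begin{equation}\label{mse}
\|\hat g-g\|^2\le Cn^{p/(2+p)}\pi_n^{2/(2+p)}=o(\sqrt n).
\end{equation}

\step{Variation} Let the stretches of $\hat g$ have lengths $n_j$, and let $\bar g_j$
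and $\bar e_j$ be the averages of $g$ and $e$ over them. On the $j$th stretch, $\hat g$
equals $c_j=\bar g_j+\bar e_j$. Merging stretches $j$ and $j+1$ saves a penalty of at
least $\pi_n$. It raises the residual sum of squares by
$(c_{j+1}-c_j)^2/(n_j^{-1}+n_{j+1}^{-1})$. By optimality,
\[
|c_{j+1}-c_j|\ge\sqrt{\pi_n(n_j^{-1}+n_{j+1}^{-1})}
\ge2\tau(n_j^{-1/2}+n_{j+1}^{-1/2})\ge2(|\bar e_j|+|\bar e_{j+1}|).
\]
It follows that $|\bar e_j|+|\bar e_{j+1}|\le|\bar g_{j+1}-\bar g_j|$. If there are at
least two stretches, then $\sum_j|\bar e_j|^p\le V_p(\bar g)^p\le M^p$, and so
$V_p(\bar e)\le2M$. If there is one, $V_p(\bar e)=0$. In both cases
\begin{equation}\label{var}
V_p(\hat g-g)\le V_p(\bar g)+V_p(\bar e)+V_p(g)\le4M .
\end{equation}

\step{Part (i)} We have $\hat\vartheta_T=\hat\vartheta(s)$, where $s$ is obtained by
centering $\hat g-g$. By (\ref{mse}) and (\ref{var}), $v(s)=o(n^{-1/2})$ and
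$V_p(s)\le4M$. Lemma~\ref{main} gives all three statements.

\step{Part (ii)} For $\kappa\ge1$, combine (i) with (\ref{clt}). Let $\kappa<1$ and let
$\phi$ be Lipschitz. We show that, for each integer $R$, the process $\Xi_N$ on $[0,R]$
is asymptotically independent of $\rho_T=\min(n/N,R)$. Since $n/N$ is tight in
$(0,\infty)$, Brownian scaling then gives
\[
n^{-1/2}\sum_{i\le n}\xi_i=(n/N)^{-1/2}\,\Xi_N(n/N)\tod\mathcal N(0,\sigma^2\Omega),
\]
and the result follows from (i) and (\ref{oracle}).

Fix $\eta>0$ and an integer $J$. Cover $1,\dots,RN$ by $RJ$ consecutive blocks of
length $\lceil N/J\rceil$, and restart at the beginning of each. The blocks of pairs
$(y_i^\circ,\xi_i^\circ)$ are i.i.d. By (\ref{restartsum}), the total error caused by the
restarts is $O_p(1)$. Define a second clock, driven only by the large durations:
\[
u_1^*=0,\qquad u_{i+1}^*=u_i^*+\phi(u_i^*)y_i^*/T,\qquad
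y_i^*=y_i^\circ1\{y_i^\circ>\eta T\}.
\]
Let $\rho_T^*$ be the analogue of $\rho_T$ for this clock. The discrete Gronwall
inequality gives
\[
\max_{i\le RN+1}|u_i-u_i^*|\le Ce^{CY_{RN}/T}\,\frac1T\sum_{i\le RN}
\big\{y_i-y_i^\circ+\min(y_i,\eta T)\big\}.
\]
Here $Y_{RN}/T=O_p(1)$ and $N\E[\min(y_i,\eta T)]/T\le C\eta^{1-\kappa}$. For any
$\delta>0$, the smallest advance of $u_i$ over $\lceil\delta N\rceil$ consecutive steps
in this range is bounded away from zero in probability. This follows from the
finite-dimensional limits, because $L$ is strictly increasing. Consequently
\begin{equation}\label{rho}
\lim_{\eta\to0}\sup_J\limsup_T\PP(|\rho_T-\rho_T^*|>2\delta)=0 .
\end{equation}

Call a block \emph{marked} if it contains some $y_i^*>0$. This has probability at most
$C\eta^{-\kappa}/J$, which is below $1/2$ for large $J$. Replace each marked block by an
independent draw from the law of a block conditioned to be unmarked. Let $\Xi_N^*$ be the
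score process of the resulting sequence. Given the positions and contents of the marked
blocks, the resulting blocks are i.i.d.\ with this conditioned law. Since $\rho_T^*$ is a
function of those positions and contents, $\Xi_N^*$ is independent of $\rho_T^*$.

Up to $o_p(1)$, the uniform distance between $\Xi_N^*$ and $\Xi_N$ is at most the sum of
the oscillations of the score over the marked blocks and over their replacements. The
expected number of marked blocks is at most $CR\eta^{-\kappa}$, whatever $J$ is. As
$T\to\infty$ and then $J\to\infty$, the largest oscillation of $\Xi_N$ over a block tends
to zero in probability, by the functional CLT. So does the oscillation over a
replacement, whose law has density at most two relative to that of a block. Thus, for
fixed $\eta$, $\sup_{r\le R}\|\Xi_N^*(r)-\Xi_N(r)\|\topr0$ in this iterated limit. Together
with (\ref{rho}), this proves the asymptotic independence. \hfill$\square$

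\subsection{Proof of Proposition \ref{prop}}

Fix $\bar\alpha>\alpha_0$ with $\E[(\bar\alpha\eps_i+\beta_0)^a]<1$, and let $T$ be so large
that $\alpha_0+bN^{-1/p}\le\bar\alpha$. Let $y_i^\dagger=\psi_i^\dagger\eps_i$ be the
stationary solution of (\ref{m2}) with $\alpha_0+bN^{-1/p}$ in place of $\alpha_0$, and let
$Y_m^\dagger$ be its partial sums. For $u\in[0,1]$ put
\[
\phi_T(u)=\psi_i^\dagger/\psi_i\quad\text{if }Y_{i-1}^\dagger\le Tu<Y_i^\dagger .
\]
By induction, (\ref{m1}) gives $x_i=y_i^\dagger$ for $i\le n(T)+1$. Since
$y_i^\dagger\ge y_i$, we have $n(T)=O_p(N)$.

With $\Pi_{ij}(\alpha)=\prod_{l=1}^j(\alpha\eps_{i-l}+\beta_0)$, the stationary conditional
duration under $\alpha$ is $\omega_0(1+\sum_{j\ge1}\Pi_{ij}(\alpha))$. On
$[\alpha_0,\bar\alpha]$, its logarithmic derivative in $\alpha$ is at most
\[
F_i=\alpha_0^{-1}\sum_{j\ge1}j\min(1,\Pi_{ij}(\bar\alpha)),
\]
and all moments of $F_i$ are finite. Therefore
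\[
\sum_{i\le n(T)+1}|\log(\psi_i^\dagger/\psi_i)|^p\le
b^pN^{-1}\sum_{i\le n(T)+1}F_i^p=O_p(1).
\]
This bounds both $\sup|\log\phi_T|$ and $V_p(\log\phi_T)$. \hfill$\square$

\end{document}
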